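# When Does Observing More Speed Up Learning? Reciprocity in Generalized Individual Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether an additional observation can slow down generalized individual Q-learning in polymatrix games. It can. In 2×2 identical-interest games with a unique quantal response equilibrium, letting one agent observe the other can multiply the asymptotic error by an arbitrarily large factor. We determine exactly which changes of the observability graph are safe in every game: each pair of agents affected by the change must end up observing each other. For the relative entropy to equilibrium, we prove a sharp bound on the slowdown in potential games. We also show that, up to payoff externalities, immunity to the slowdown characterizes zero-sum games. The proofs rest on an exact formula for the limiting covariance, which also reduces the design of an optimal observability graph to matching.

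## I. INTRODUCTION

Agents who learn on a network rarely see all the actions that affect them. Donmez and Sayin [1] proposed generalized individual Q-learning for this situation. Each agent treats the opponents it observes as in smoothed fictitious play [2], and the rest as in individual Q-learning [3]. They prove convergence to quantal response equilibrium (QRE) in zero-sum and potential polymatrix games for every observability graph. Their simulations show faster convergence on denser random graphs, and they leave the analysis of this gain open.

This paper asks whether there always is a gain. Call a pair of agents *mutual*, *one-way* or *blind* according to whether both, one or neither of them observes the other. The two members of a blind pair make estimation errors driven by the same pair of actions. These errors can cancel in the direction in which the dynamics recover most slowly. If one member starts observing, its own estimate improves, but the cancellation is lost.

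The closest quantitative results are finite-sample upper bounds for related dynamics in zero-sum games, under full or payoff-only information [4], [5]. Two agents with different information are treated in [6], which proves convergence. These results do not rank observability graphs. Gaussian fluctuations of game learning were studied in [7]. Our tools are the central limit theorem for stochastic approximation [8], [9] and Hoeffding's decomposition [10].

Information is known to do harm in other models. In the informational Braess paradox [11] it changes the equilibrium, whereas here neither the equilibrium nor the mean dynamics change. In Bayesian social learning, one-way observation can be faster than mutual observation [12], and we find the opposite order. A closer analogue is that conditioning can increase the variance of Markov chain Monte Carlo estimates [13].

We compute the limiting error distribution for every observability graph and obtain the following.

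- A change of graph is safe in every game if and only if every changed pair becomes mutual. Any other change can increase the error by an arbitrary factor. This also holds for the QRE-gap used in [1].
- In potential games, adding observations multiplies the relative entropy to equilibrium by at most $1/(1-\beta^2)$, where $\beta$ is a normalized top eigenvalue of the linearized response map. The bound is sharp. In zero-sum games, this error never increases.
- In directed Erdős–Rényi graphs, raising the edge probability from $p$ to $p'$ is safe on average in every game if and only if $p+p'\ge1$.

Section II recalls the dynamics, and Section III defines their speed. Sections IV and V contain the results and examples, and Section VI concludes. The propositions are proved in three appendices.

## II. PRELIMINARY: GENERALIZED INDIVIDUAL Q-LEARNING

There are $n\ge2$ agents with finite action sets $A^i$, $|A^i|\ge2$, and payoffs
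$$u^i(a)=\sum_{j\ne i}u^{ij}(a^i,a^j),$$
extended multilinearly to mixed strategies. The game is *zero-sum* if $\sum_iu^i\equiv0$. It is a *potential* game if, for some function $\phi$, each $u^i-\phi$ is independent of $a^i$.

For a temperature $\tau>0$, let $\mathrm{br}(q)(a)\propto e^{q(a)/\tau}$. A profile $\pi$ is a QRE if $\pi^i=\mathrm{br}(u^i(\cdot,\pi^{-i}))$ for all $i$. The QRE-gap of [1] is
$$\mathrm{QRE}(\pi)=\sum_i\left|u^i(\pi)-u^i\big(\mathrm{br}(u^i(\cdot,\pi^{-i})),\pi^{-i}\big)\right|.$$
*Adding an externality* means adding to some $u^{ij}$ a function of $a^j$ alone. This preserves the set of QRE and the potential property.

An *observability graph* $O$ is a set of ordered pairs $(i,j)$ with $i\ne j$, where $(i,j)\in O$ means that $i$ observes $j$. Set $\varepsilon_{ij}=0$ if $(i,j)\in O$, and $\varepsilon_{ij}=1$ otherwise.

At stage $k$, agent $i$ forms $q_k^i=\check q_k^i+\hat q_k^i$ and independently plays $a_k^i\sim\mu_k^i:=\mathrm{br}(q_k^i)$. From arbitrary deterministic initial values, the updates are
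$$
\begin{aligned}
\check q^i_{k+1}(a)&=\check q^i_k(a)+\alpha_k\Big(\sum_{j\ne i}(1-\varepsilon_{ij})u^{ij}(a,a_k^j)-\check q_k^i(a)\Big),\\
\hat q^i_{k+1}(a)&=\hat q^i_k(a)+\mathbb 1_{\{a=a_k^i\}}\min\Big\{1,\frac{\alpha_k}{\mu_k^i(a)}\Big\}\Big(\sum_{j\ne i}\varepsilon_{ij}u^{ij}(a,a_k^j)-\hat q_k^i(a)\Big).
\end{aligned}\tag{1}
$$
The agent obtains the second sum by subtracting the observed terms from its payoff. The empirical averages are $\pi^i_{k+1}=\pi_k^i+\alpha_k(a_k^i-\pi_k^i)$, with actions viewed as point masses.

**Assumption 1.** *The step sizes $\alpha_k\in(0,1)$ satisfy $\sum\alpha_k=\infty$, $\sum\alpha_k^2<\infty$, and $\alpha_{k+1}^{-1}-\alpha_k^{-1}\to2(1-\kappa)$ for some $\kappa\in(0,1]$.*

For example, $\alpha_k=(k+2)^{-\gamma}$ gives $\kappa=1$ if $1/2<\gamma<1$, and $\kappa=1/2$ if $\gamma=1$. We fix a sequence satisfying Assumption 1 throughout.

For a QRE $\pi_*$, put $q_*^i=u^i(\cdot,\pi_*^{-i})$ and $\Omega_*=\{(q_k,\pi_k)\to(q_*,\pi_*)\}$. We use two known facts. If a zero-sum or potential polymatrix game has a unique QRE, then $\mathbb P(\Omega_*)=1$ for every $O$ [1, Theorem 1 and Propositions 1–2]. A zero-sum polymatrix game has a unique QRE [14].

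## III. THE SPEED OF LEARNING

Fix a QRE $\pi_*$, and let $\mathrm E_*$ denote expectation over independent actions $a^i\sim\pi_*^i$. Choose $\chi^i:A^i\to\mathbb R^{|A^i|-1}$ with $\mathrm E_*\chi^i=0$ and $\mathrm E_*[\chi^i\chi^{i\top}]=I$. Its coordinates form an orthonormal basis of the mean-zero functions on $A^i$. Define
$$x_k^i=\tau^{-1}\mathrm E_*[\chi^i\,(q_k^i-q_*^i)],\qquad y_k^i=\sum_a\pi_k^i(a)\chi^i(a).$$
Then
$$\mu_k^i(a)\propto\pi_*^i(a)e^{\chi^i(a)^\top x_k^i},\qquad \pi_k^i(a)=\pi_*^i(a)\big(1+\chi^i(a)^\top y_k^i\big).\tag{2}$$
We stack these blocks into vectors $x_k$, $y_k$ and $\chi$.

The linearized response map is the block matrix $B$ with
$$B^{ii}=0,\qquad B^{ij}=\tau^{-1}\mathrm E_*[u^{ij}\chi^i\chi^{j\top}]=\tau^{-1}\mathrm E_*[u^{i}\chi^i\chi^{j\top}].$$
Externalities do not change $B$. In a potential game, $u^i$ can be replaced by $\phi$ in the last expression, so $B$ is symmetric. In a zero-sum game, $B$ is skew-symmetric, because
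$$\tau\big(B^{ij}+(B^{ji})^\top\big)=\mathrm E_*\Big[\Big(\sum_lu^l\Big)\chi^i\chi^{j\top}\Big]\qquad(i\ne j).\tag{3}$$

We call $\pi_*$ *stable* if every eigenvalue of $B$ has real part less than $\kappa$. For $\kappa=1$, this is linear stability under the mean dynamics. The QRE of a zero-sum game is always stable.

The extra noise that agent $i$ suffers from not observing $j$ is
$$\eta^{ij}=\chi^i(a^i)\,\frac{u^{ij}(a^i,a^j)-u^{ij}(a^i,\pi_*^j)}{\tau}-B^{ij}\chi^j(a^j).\tag{4}$$
We also regard $\eta^{ij}$ as a stacked vector that vanishes outside block $i$. Adding the externality $\tau g^\top\chi^j(a^j)$ to $u^{ij}$ has the effect
$$\eta^{ij}\ \longmapsto\ \eta^{ij}+\chi^i\,(g^\top\chi^j).\tag{5}$$
For a stable QRE, set
$$J=\begin{bmatrix}B-\kappa I&0\\ I&-\kappa I\end{bmatrix},\qquad w=\begin{bmatrix}B\chi+\sum_{i\ne j}\varepsilon_{ij}\eta^{ij}\\ \chi\end{bmatrix},$$
$$\Sigma(O)=\int_0^\infty e^{Jt}\,\mathrm E_*[ww^\top]\,e^{J^\top t}\,dt.$$

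**Proposition 1.** *If $\pi_*$ is stable and $\mathbb P(\Omega_*)>0$, then, conditionally on $\Omega_*$, the vector $(x_k,y_k)/\sqrt{\alpha_k}$ converges in law to $(X,Y)\sim\mathcal N(0,\Sigma(O))$.*

The graph therefore affects the constant in the convergence rate. We summarize this constant in two ways.

First, (2) gives $\sum_i\mathrm{KL}(\mu_k^i\|\pi_*^i)=\frac12|x_k|^2+\mathcal O(|x_k|^3)$. After division by $\alpha_k$, this relative entropy has a limit law with mean
$$C(O):=\tfrac12\,\mathbb E|X|^2.$$

Second, the $y$-coordinate of $\mathrm{br}(u^i(\cdot,\pi_k^{-i}))$ is $(By_k)^i+\mathcal O(|y_k|^2)$. With $\ell_i=\mathrm E_*[\chi^iq_*^i]$, it follows that
$$\mathrm{QRE}(\pi_k)=\sum_i|\ell_i^\top(y_k-By_k)^i|+\mathcal O(|y_k|^2).$$
After division by $\sqrt{\alpha_k}$, the QRE-gap has a limit law with mean
$$G(O):=\sum_i\mathbb E\big|\ell_i^\top(Y-BY)^i\big|.$$
Both $C$ and $G$ are nondecreasing functions of $\Sigma$ in the positive semidefinite order $\preceq$.

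## IV. COMPARISON RESULTS

The following theorem identifies the changes of graph that are safe in all games. It also shows that no other change is safe even up to a constant factor.

**Theorem 1 (Main Result).** *For observability graphs $O$ and $O'$ on $n$ agents, the following are equivalent.*

*(a) Every pair of agents on which $O$ and $O'$ differ is mutual in $O'$.*

*(b) $\Sigma(O')\preceq\Sigma(O)$ for every polymatrix game, temperature and stable QRE.*

*(c) There is $M<\infty$ such that $C(O')\le M\,C(O)$ for every potential polymatrix game and temperature for which the QRE is unique and stable.*

*(d) Statement (c) holds with $G$ in place of $C$.*

In particular, full observation is always optimal, and among undirected graphs more edges are never worse.

*Proof.* We first split the covariance over pairs of agents. Let $\Sigma_0$ be the covariance under full observation. Let $P\succ0$ solve
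$$(\kappa I-B)^\top P+P(\kappa I-B)=2\kappa I,\tag{6}$$
and write $\|v\|_P^2=v^\top Pv$.

**Proposition 2.** *Put $\xi^{ij}=\varepsilon_{ij}\eta^{ij}+\varepsilon_{ji}\eta^{ji}$. At a stable QRE,*
$$\Sigma(O)=\Sigma_0+\sum_{i<j}\int_0^\infty e^{Jt}\begin{bmatrix}\mathrm E_*[\xi^{ij}\xi^{ij\top}]&0\\0&0\end{bmatrix}e^{J^\top t}\,dt,\tag{7}$$
$$4\kappa\,C(O)=\operatorname{tr}(B^\top PB)+\sum_{i<j}\mathrm E_*\|\xi^{ij}\|_P^2.\tag{8}$$

Each summand in (7) is positive semidefinite, depends on $O$ only through one pair, and vanishes when that pair is mutual. Hence (a) implies (b). In turn, (b) implies (c) and (d) with $M=1$.

For the converses, we use the following games.

**Proposition 3.** *Fix $b\in(0,1)$. For every sufficiently small $\tau$, there is a 2×2 identical-interest game with a unique QRE. This QRE is stable, $\ell_1\ell_2\ne0$, both $\eta^{12}$ and $\eta^{21}$ are multiples of $\chi^1\chi^2$, and $B^{12}=B^{21}=-\kappa\beta$. As $\tau\to0$, we have $\beta\to b$ and*
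$$4\tau\,C(O)\to\frac{\varepsilon_{12}+b^2\varepsilon_{21}-2b^2\varepsilon_{12}\varepsilon_{21}}{1-b^2}.\tag{9}$$

Let agents 1 and 2 play this game, and set all other sub-payoffs to zero. The remaining agents contribute nothing to $C$ or $G$, so we omit their coordinates.

We next compute $G$ after adding large externalities. By (5), for any $v\in\mathbb R^2$ and $L>0$, we can arrange that $(\eta^{12},\eta^{21})=Lv\,\chi^1\chi^2$. Then $\xi^{12}=Lv_O\chi^1\chi^2$, where $v_O=(\varepsilon_{12}v_1,\varepsilon_{21}v_2)$. Let $\Psi_v(t)$ be $I-B$ applied to the $y$-part of $e^{Jt}(v,0)$. By (7),
$$\lim_{L\to\infty}\frac{G(O)}L=\sqrt{2/\pi}\,\sum_{i=1}^2|\ell_i|\,\big\|(\Psi_{v_O})_i\big\|_{L^2(0,\infty)}.\tag{10}$$

The eigenvectors of $B$ are $(1,\mp1)$, with eigenvalues $\lambda=\pm\kappa\beta$. For such an eigenvector, $\Psi_v=\psi_\lambda v$, where
$$\psi_\lambda(t)=(1-\lambda)e^{-\kappa t}\,\frac{e^{\lambda t}-1}{\lambda},\qquad \|\psi_\lambda\|_{L^2}^2=\frac{(1-\lambda)^2}{2\kappa(\kappa-\lambda)(2\kappa-\lambda)}.$$
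Let $0<m_-\le m_+$ be the two norms $\|\psi_{\pm\kappa\beta}\|_{L^2}$ in increasing order. As $\beta\to1$, the norm for $-\kappa\beta$ has a finite positive limit. The norm for $\kappa\beta$ tends to $0$ if $\kappa=1$, and to $\infty$ if $\kappa<1$. In both cases, $m_+/m_-\to\infty$. Since $(1,0)$ is the average of the two eigenvectors,
$$\big\|(\Psi_{(1,0)})_i\big\|_{L^2}\ge\frac{m_+-m_-}2,\qquad i=1,2.\tag{11}$$

Now suppose that (a) fails. After relabeling the agents, one of two cases occurs.

*Case 1: $(1,2)\in O\setminus O'$.* Choose the game so that $m_+>m_-$, and take $v=(1,0)$. Then $\Sigma(O)=\Sigma_0$ does not depend on $L$. By (8), (10) and (11), both $C(O')$ and $G(O')$ tend to infinity with $L$.

*Case 2: the pair $\{1,2\}$ is blind in $O$, and $O'$ contains $(2,1)$ but not $(1,2)$.* With no externality added, (9) gives
$$\frac{C(O')}{C(O)}\to\frac1{1-b^2}\qquad(\tau\to0),\tag{12}$$
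which is unbounded as $b\to1$. For $G$, let $v$ be the eigenvector $(1,\pm1)$ associated with $m_-$. Then $v_O=v$ and $v_{O'}=(1,0)$. By (10) and (11),
$$\lim_{L\to\infty}\frac{G(O')}{G(O)}\ge\frac{m_+-m_-}{2m_-},$$
which is unbounded as $\beta\to1$.

Thus (c) and (d) fail in both cases. ∎

*Remark 1.* The slowdown occurs although no agent tracks its payoffs less accurately. Up to a constant shift, which does not affect play, the tracking error $q_k^i-u^i(\cdot,\pi_k^{-i})$ has coordinates $\tau(x_k-By_k)^i$. Since $[\,I\ \ {-B}\,]J=-\kappa[\,I\ \ {-B}\,]$, the covariance of $(X-BY)^i$ is
$$\frac1{2\kappa}\sum_{j\ne i}\varepsilon_{ij}\,\mathrm E_*[\eta^{ij}\eta^{ij\top}].$$
This is nonincreasing in $O$ in every game.

The next theorem shows that (12) is the worst slowdown possible in a potential game, for any numbers of agents, actions and added observations.

**Theorem 2 (Potential Games).** *At a stable QRE of a potential polymatrix game, let $\beta=\lambda_{\max}(B)/\kappa\in[0,1)$. Then*
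$$C(O')\le\frac{C(O)}{1-\beta^2}\qquad\text{whenever }O\subseteq O'.$$
*For each $b\in(0,1)$, there are 2×2 identical-interest games along which $\beta\to b$ and $C(\{(2,1)\})/C(\varnothing)\to1/(1-b^2)$.*

*Proof.* The second claim is (12). For the first, each pair term in (8) stays the same, becomes zero, or passes from blind to one-way. It therefore suffices to prove the Wielandt-type inequality
$$(1-\beta^2)\|v\|_P^2\le\|v+v'\|_P^2\tag{13}$$
for $v$ supported on block $i$ and $v'$ supported on block $j\ne i$.

Since $B$ is symmetric, (6) gives $P=(I-B/\kappa)^{-1}\preceq(1-\beta)^{-1}I$. Let $K$ be the inverse of the principal submatrix of $P$ on blocks $i,j$. Then $K\succeq(1-\beta)I$.

The matrix $K$ is also a Schur complement of the positive definite matrix $I-B/\kappa$, whose diagonal blocks are identities. Hence $D:=\operatorname{diag}(K^{ii},K^{jj})\preceq I$, and
$$D^{-1/2}KD^{-1/2}=\begin{bmatrix}I&R\\R^\top&I\end{bmatrix}\succeq(1-\beta)I.$$
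This forces $\|R\|\le\beta$. With $\tilde v=(K^{ii})^{-1/2}v$, block inversion gives
$$\|v\|_P^2=\tilde v^\top(I-RR^\top)^{-1}\tilde v\le\frac{|\tilde v|^2}{1-\beta^2},\qquad \min_{v'}\|v+v'\|_P^2=|\tilde v|^2.$$
This proves (13). ∎

Games that differ by externalities have the same mean dynamics of play. We now determine in which of these families an observation can never increase $C$.

**Theorem 3 (Zero-sum Games).** *Fix a polymatrix game and a stable QRE, and consider all games obtained by adding externalities. Then $C$ is nonincreasing in $O$ in all of them if and only if one of them is zero-sum. In that case, adding $(i,j)$ lowers $C$ by exactly $\mathrm E_*|\eta^{ij}|^2/(4\kappa)$, whatever the rest of the graph.*

*Proof.* If one of the games is zero-sum, their common matrix $B$ is skew-symmetric. Then (6) gives $P=I$. Since $\eta^{ij}$ and $\eta^{ji}$ lie in different blocks, (8) becomes
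$$4\kappa\,C(O)=\operatorname{tr}(B^\top B)+\sum_{i\ne j}\varepsilon_{ij}\mathrm E_*|\eta^{ij}|^2.$$

Conversely, assume monotonicity in all the games, and suppose that $P^{ij}\ne0$ for some $i\ne j$. Adding $(j,i)$ to the empty graph changes $4\kappa C$ by
$$-\mathrm E_*\|\eta^{ji}\|_P^2-2\,\mathrm E_*[\eta^{ij\top}P^{ij}\eta^{ji}].\tag{14}$$
Add the externalities $\tau g^\top\chi^j$ to $u^{ij}$ and $\tau h^\top\chi^i$ to $u^{ji}$. By (5), the last expectation is affine in each of $g$ and $h$, with bilinear part
$$\mathrm E_*\big[(h^\top\chi^i)\,\chi^{i\top}P^{ij}\chi^j\,(\chi^{j\top}g)\big]=h^\top P^{ij}g.$$
For some $h$, it is therefore a nonconstant affine function of $g$. The first term of (14) does not depend on $g$, so a suitable $g$ makes (14) positive. This contradicts monotonicity.

Thus $P$ is block diagonal. Since $B^{ii}=0$, the diagonal blocks of (6) give $P=I$, and then (6) gives $B+B^\top=0$. By (3), the total payoff has no pairwise interaction terms, so $\sum_lu^l(a)=\sum_jf_j(a^j)$ for some functions $f_j$. For each $j$, subtract $f_j(a^j)$ from one sub-payoff $u^{ij}$ with $i\ne j$. The resulting game is zero-sum. ∎

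Formula (8) also settles the comparison of random graphs. Let $\bar C(p)$ be the mean of $C(O)$ when each ordered pair belongs to $O$ independently with probability $p$.

**Corollary 1.** *Let $0\le p<p'\le1$. Then $\bar C(p')\le\bar C(p)$ for every polymatrix game, temperature and stable QRE if and only if $p+p'\ge1$.*

*Proof.* Put $U=\sum_{i\ne j}\mathrm E_*\|\eta^{ij}\|_P^2$ and $V=2\sum_{i<j}\mathrm E_*[\eta^{ij\top}P^{ij}\eta^{ji}]$. Then $|V|\le U$, and (8) gives
$$4\kappa\big(\bar C(p)-\bar C(p')\big)=(p'-p)\big(U+(2-p-p')V\big).$$
This is nonnegative when $p+p'\ge1$. In Proposition 3, $V/U\to-2b^2/(1+b^2)$, which approaches $-1$ as $b\to1$. The difference can therefore be negative whenever $p+p'<1$. ∎

Although $C$ is not monotone, it can be minimized efficiently when observations are scarce.

**Corollary 2.** *Suppose that agent $i$ may observe at most $d_i\le n-1$ others. Given the pair terms in (8), an admissible graph minimizing $C$ is found by one maximum-weight matching computation on $\mathcal O(n^2)$ vertices, hence in polynomial time [15].*

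*Proof.* Put $t_{ij}=1-\varepsilon_{ij}$. By (8), we must maximize a sum over pairs of gains of the form $g_{ij}t_{ij}+g_{ji}t_{ji}+h_{ij}t_{ij}t_{ji}$, with $h_{ij}=h_{ji}$.

Create $d_i$ copies of each agent $i$. For each ordered pair, create a vertex $[ij]$ and join it to every copy of $i$ with weight $g_{ij}+\max\{h_{ij},0\}$. If $h_{ij}\ge0$, join $[ij]$ to $[ji]$ with weight $h_{ij}$. Otherwise, join both to one new vertex, each with weight $|h_{ij}|$.

Given a matching, put $(i,j)$ in $O$ when $[ij]$ is matched to a copy of $i$. Exactly the admissible graphs arise in this way. For each of the four values of $(t_{ij},t_{ji})$, the largest weight obtainable from the edges of that pair is $|h_{ij}|$ plus its gain. A maximum-weight matching therefore maximizes the total gain. ∎

## V. ILLUSTRATIVE EXAMPLES

*Random access.* The slowdown also occurs at moderate parameter values. Two agents either transmit ($a^i=1$) or stay silent ($a^i=0$), with payoffs $u^i=a^i(\frac12-a^j)$. This is a potential game. Suppose that $\beta=1/(4\kappa\tau)<1$. The response map is then a contraction, and the unique QRE is uniform.

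With $\chi^i=2a^i-1$, we have $B^{12}=B^{21}=-\kappa\beta$, and both $\eta^{12}$ and $\eta^{21}$ equal $-\kappa\beta\chi^1\chi^2$ in their own blocks. Formula (8) gives
$$C(O)=\frac{\kappa\beta^2}{4(1-\beta^2)}\big(2+\varepsilon_{12}+\varepsilon_{21}-2\beta\varepsilon_{12}\varepsilon_{21}\big).$$
The errors of the mutual, one-way and blind pairs are in the ratio $2:3:(4-2\beta)$. One-way observation is thus worse than no observation exactly when $\beta>1/2$.

The extra noise moves two blind agents in the same direction, and the dynamics correct this quickly. When only one agent is blind, the noise creates an imbalance. The imbalance decays slowly because one agent transmits more as the other backs off.

For $\alpha_k=1/(k+2)$ and $\tau=0.6$, we have $\beta=5/6$. At the four edge probabilities used in [1], the formula gives:

| $p$ | 0 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|
| $\bar C(p)/\bar C(1)$ | 1.17 | 1.29 | 1.20 | 1.00 |

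*A zero-sum game.* Theorem 3 does not extend to the QRE-gap. Take three agents with actions $s_i=\pm1$, let $\tau=1$ and $\tanh h=\frac12$, and set
$$u^1=s_1(s_3-\tfrac12)+Ls_2-hs_3,\qquad u^2=s_2(s_3-\tfrac12)-Ls_1,\qquad u^3=-u^1-u^2.$$
At the QRE, the action means are $(0,0,\frac12)$. Take $\chi^1=s_1$, $\chi^2=s_2$ and $\chi^3=(s_3-\frac12)/\sigma$, where $\sigma=\sqrt3/2$. The nonzero entries of $B$ are $B^{13}=B^{23}=\sigma$ and $B^{31}=B^{32}=-\sigma$. Also $\ell_1=\ell_2=0\ne\ell_3$, so $G$ depends only on $(Y-BY)^3$.

Let $O$ contain every ordered pair except $(1,2)$ and $(2,1)$. Then $\xi^{12}=Ls_1s_2\,(1,-1,0)$ lies in the kernel of $B$. Hence $(\Psi_{(1,-1,0)})_3\equiv0$, and $G(O)$ does not depend on $L$.

After we add $(2,1)$, the noise becomes $Ls_1s_2\,(1,0,0)$, and $(\Psi_{(1,0,0)})_3(t)=\sigma t+\mathcal O(t^2)$. Now $G$ grows linearly in $L$. A single added observation can therefore multiply the asymptotic QRE-gap by an arbitrary factor in zero-sum games too.

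## VI. CONCLUSION

For generalized individual Q-learning, an added observation is safe in every game exactly when it is reciprocated. An unreciprocated one can destroy a cancellation between two agents' errors. Measured in relative entropy, the resulting loss is absent in zero-sum games and has the sharp bound $1/(1-\beta^2)$ in potential games.

These results concern the leading error at a given stable QRE, with the temperature fixed as $k\to\infty$. They leave open (i) the comparison of graphs over finite horizons, (ii) step sizes of order $1/k$ when $B$ has an eigenvalue with real part at least $\kappa$, and (iii) interactions among three or more agents at once.

## APPENDIX I: PROOF OF PROPOSITION 1

We follow the linearization method of [8], [9]. We give the details because our noise covariance can be singular.

*The recursion.* Let $\theta_k=(\check q_k,\hat q_k,\pi_k)$. The updates are convex combinations with bounded targets, so $\theta_k$ stays in a deterministic compact set. The probabilities $\mu_k^i(a)$ are then bounded below, and the truncation in (1) is inactive from some deterministic stage $k_0$ on.

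For $k\ge k_0$, the conditional mean of $(q_{k+1}^i-q_k^i)/\alpha_k$ is $u^i(\cdot,\mu_k^{-i})-q_k^i$. Therefore $z_k=(x_k,y_k)$ satisfies
$$z_{k+1}=z_k+\alpha_k\big(F(z_k)+W(\theta_k,a_k)\big),\qquad F(x,y)=\big(Bm(x)-x,\ m(x)-y\big).$$
Here $m^i(x)$ is the mean of $\chi^i$ under the strategy $\mu^i$ in (2), so $m(x)=x+\mathcal O(|x|^2)$. The noise $W$ is bounded, is continuous in $\theta$, and has conditional mean zero.

The difference $\check q_k^i-\sum_{j\ne i}(1-\varepsilon_{ij})u^{ij}(\cdot,\pi_k^j)$ is multiplied by $1-\alpha_k$ at each stage, so it tends to zero. On $\Omega_*$, it follows that $\theta_k$ converges to a point $\theta_*$ with $\hat q_*^i=\sum_{j\ne i}\varepsilon_{ij}u^{ij}(\cdot,\pi_*^j)$.

Put $r^{ij}(a,b)=\tau^{-1}(u^{ij}(a,b)-u^{ij}(a,\pi_*^j))$. Expanding a mean-zero function of $b$ in the basis $\chi^j$ gives
$$\sum_a\pi_*^i(a)\chi^i(a)r^{ij}(a,b)=B^{ij}\chi^j(b).\tag{15}$$
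At $\theta_*$, an observed opponent $j$ thus contributes $B^{ij}\chi^j(a^j)$ to the noise in $x^i$. An unobserved opponent contributes $\chi^i(a^i)r^{ij}(a^i,a^j)=B^{ij}\chi^j(a^j)+\eta^{ij}$. The noise in $y^i$ is $\chi^i(a^i)$. Hence $W(\theta_*,a)=w(a)$.

Set $Z_k=z_k/\sqrt{\alpha_k}$. By Assumption 1, $s_k:=\sqrt{\alpha_k/\alpha_{k+1}}=1+(1-\kappa)\alpha_k+o(\alpha_k)$. Thus
$$Z_{k+1}=(I+\alpha_kJ_k)Z_k+\alpha_k\rho_k+s_k\sqrt{\alpha_k}\,W(\theta_k,a_k),$$
where $J_k\to J$ deterministically and $|\rho_k|\le K|z_k||Z_k|$ for a constant $K$. Since $J$ is Hurwitz, we may choose an inner-product norm, $c>0$ and a larger $k_0$ such that $\|I+\alpha_kJ_k\|\le1-c\alpha_k$ for $k\ge k_0$.

*A linear comparison process.* Generate $a_k^i\sim\mu_k^i$ and $\bar a_k^i\sim\pi_*^i$ by inversion from the same uniform variable, using independent uniforms for different $(i,k)$. Let $\mathcal F_k$ be generated by the uniforms before stage $k$. The profiles $\bar a_k$ are i.i.d., and on $\Omega_*$,
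$$e_k:=\mathbb E\big[|W(\theta_k,a_k)-w(\bar a_k)|^2\,\big|\,\mathcal F_k\big]\to0.$$
Define $\bar Z_{k_0}=0$ and $\bar Z_{k+1}=(I+\alpha_kJ_k)\bar Z_k+s_k\sqrt{\alpha_k}\,w(\bar a_k)$. Since $J\Sigma+\Sigma J^\top+\mathrm E_*[ww^\top]=0$, the covariance $S_k$ of $\bar Z_k$ satisfies
$$S_{k+1}-\Sigma=(I+\alpha_kJ_k)(S_k-\Sigma)(I+\alpha_kJ_k)^\top+o(\alpha_k).$$
Hence $S_k\to\Sigma$.

The vector $\bar Z_k$ is a sum of independent centered terms. The term from stage $l$ is at most a constant times $\sqrt{\alpha_l}\prod_{l<t<k}(1-c\alpha_t)$, which tends to zero uniformly in $l<k$. Lindeberg's theorem gives $\bar Z_k\Rightarrow\mathcal N(0,\Sigma)$.

Any fixed number of initial terms is negligible. The same limit therefore holds conditionally on any event of positive probability in any $\mathcal F_N$. Approximating $\Omega_*$ by such events gives the limit conditionally on $\Omega_*$.

*The difference.* Let $\Delta_k=Z_k-\bar Z_k$. Fix $0<\delta\le\min\{1,c/(2K)\}$ and $N\ge k_0$. Let $T$ be the first $k\ge N$ with $|z_k|>\delta$ or $e_k>\delta$. For $N\le k<T$,
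$$|(I+\alpha_kJ_k)\Delta_k+\alpha_k\rho_k|\le(1-c\alpha_k/2)|\Delta_k|+K\delta\alpha_k|\bar Z_k|.$$
Square this using convexity, and add the conditional variance of the noise difference. For $v_k=\mathbb E[|\Delta_k|^2\mathbb 1_{\{T>k\}}]$, we obtain
$$v_{k+1}\le(1-c\alpha_k/2)v_k+K'\delta\alpha_k,$$
with $K'$ independent of $\delta$ and $N$. Thus $\limsup_kv_k\le2K'\delta/c$. For every $t>0$,
$$\limsup_k\mathbb P(|\Delta_k|>t,\ \Omega_*)\le\frac{2K'\delta}{ct^2}+\mathbb P(T<\infty,\ \Omega_*).$$
Let $N\to\infty$ and then $\delta\to0$. This shows that $\Delta_k\to0$ in probability on $\Omega_*$, which completes the proof. ∎

## APPENDIX II: PROOF OF PROPOSITION 2

The vector $\eta^{ij}$ depends only on $(a^i,a^j)$. By (4), its average over $a^j$ is zero for each $a^i$. By (15), its average over $a^i$ is zero for each $a^j$. The same then holds for $\xi^{ij}$.

Consequently, $\xi^{ij}$ is uncorrelated with every function of the actions that omits at least one of $a^i$ and $a^j$. This includes every $\chi^l$ and the noise of every other pair. Since
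$$w=(B\chi,\chi)+\sum_{i<j}(\xi^{ij},0),$$
the covariances of these summands add, which gives (7).

The solution of (6) is $P=2\kappa\int_0^\infty e^{(B-\kappa I)^\top t}e^{(B-\kappa I)t}dt$. Because $J$ is block lower triangular, $\mathbb E|X|^2=\mathrm E_*\|w_x\|_P^2/(2\kappa)$, where $w_x$ is the $x$-part of $w$. The same orthogonality, together with $\mathrm E_*[\chi\chi^\top]=I$, gives (8). ∎

## APPENDIX III: PROOF OF PROPOSITION 3

Let $A^1=A^2=\{0,1\}$, $\nu_1=\kappa b^2\tau$ and $\nu_2=\kappa\tau$. For $\{i,j\}=\{1,2\}$, put $c_i=\tau\log\frac{1-\nu_i}{\nu_i}-\nu_j$. Both agents receive
$$u(a^1,a^2)=-a^1a^2-c_1a^1-c_2a^2.$$
If the opponent plays 1 with probability $t$, agent $i$ responds with probability $f_i(t)=(1+e^{(c_i+t)/\tau})^{-1}$. Since $f_i(\nu_j)=\nu_i$, the profile $(\nu_1,\nu_2)$ is a QRE.

*Uniqueness.* At any QRE $(t_1,t_2)$, we have $t_1\le e^{-(c_1+t_2)/\tau}$. Using $|f_i'|\le f_i/\tau$ and $te^{-t/\tau}\le\tau/e$, we get
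$$(f_2\circ f_1)'(t_2)\le\frac{t_1t_2}{\tau^2}\le\frac{e^{-c_1/\tau}}{e\tau}=\frac{\kappa e^{\kappa-1}b^2}{1-\nu_1}<1$$
for small $\tau$. The function $f_2(f_1(t))-t$ thus has a negative derivative at each of its zeros. It therefore has only one zero.

*The constants.* Put $\sigma_i^2=\nu_i(1-\nu_i)$ and $\chi^i=(a^i-\nu_i)/\sigma_i$. Then $B^{12}=B^{21}=-\sigma_1\sigma_2/\tau$. Hence $\beta=\sigma_1\sigma_2/(\kappa\tau)\to b$, and the QRE is stable for small $\tau$. Also $\ell_i=\sigma_i\tau\log\frac{\nu_i}{1-\nu_i}\ne0$ for small $\tau$.

Substituting the identity $a^i\chi^i=\sigma_i+(1-\nu_i)\chi^i$ in (4) yields
$$\eta^{ij}=-\frac{\sigma_j}{\tau}\,(1-\nu_i+c_j)\,\chi^1\chi^2.$$
Since $\nu_i\to0$ and $c_i\to0$, the coefficients of $\chi^1\chi^2$ in $\sqrt{\tau/\kappa}\,(\eta^{12},\eta^{21})$ tend to $(-1,-b)$. Finally,
$$P=\frac1{1-\beta^2}\begin{bmatrix}1&-\beta\\-\beta&1\end{bmatrix},$$
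the term $\operatorname{tr}(B^\top PB)$ stays bounded, and $\mathrm E_*(\chi^1\chi^2)^2=1$. Substitution in (8) gives (9). ∎
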